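# Noisy α-rank evaluation of low-rank multi-agent games: polynomial stability and near-optimal interaction complexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The α-rank method scores the $n^k$ joint strategies of a game with $k$ agents and $n$ strategies each. The existing guarantee for noisy low-rank payoff tensors samples about $n^{k/2}$ joint strategies, and its number of repetitions is superexponential in $n^k$ and exponential in the ranking strength $\alpha$. This paper treats bounded, incoherent payoff tensors, with the number of agents, rank, coherence, and population size fixed. We estimate every score to relative accuracy $\xi$ from $O(n)$ joint strategies. Up to logarithmic factors, the total number of interactions is at most $\xi^{-2}\min\{n\,\mathrm{poly}(\alpha),\ \alpha^2n^{2k}\}$. The first term comes from a stability theorem whose constant is polynomial in $\alpha$ and $\ln n$. The second comes from a residual correction of the completed tensor. When $\alpha$ exceeds an explicit polynomial in $n$, we prove a lower bound of order $\alpha^2n^{2k}/\xi^2$, even for additive accuracy and games of rank at most 16. In that regime the minimax interaction complexity is thus determined up to logarithmic factors, and it equals that of unrestricted games.

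**Key words:** Strategy evaluation; α-rank; Tensor completion; Markov chain perturbation; Minimax complexity

## 1 Introduction

In energy management, each building microgrid can run one of several learned controllers, and its payoff depends on the controllers used elsewhere in the grid. Comparing the possible combinations is an evaluation problem in a general-sum game. The α-rank method (Omidshafiei et al., 2019) addresses it by scoring joint strategies with the stationary distribution of an evolutionary Markov chain.

The payoffs must be estimated from noisy, costly interactions. Rowland et al. (2019) bounded the number of interactions when all joint strategies are sampled. Du et al. (2021) used matrix completion to sample fewer entries of two-player games. Sun et al. (2024, Theorem 2) extended this approach to $k$ agents and multilinear rank $r$. For additive error $\xi$ with probability $1-2/n^2$, they ask for

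$$m\gtrsim\big(nr^{k-1}+r^{(k-1)/2}n^{k/2}\big)\,\mathrm{poly}\ln n$$

joint strategies, each repeated $N_{\rm r}$ times. Their bound on $N_{\rm r}$ contains a factor of at least $(n^k-1)^{2n^k}$, a factor exponential in $\alpha$, and the squared condition number of the tensor.

Known tools remove part of this cost. Sampling fibers avoids the term $n^{k/2}$ in tensor completion (Krishnamurthy and Singh, 2013; Zhang, 2019). The relative sensitivity of a stationary distribution is at most proportional to the number of states (O'Cinneide, 1993; see also Candogan et al., 2013; Owen and Horowitz, 2023). Combining these ideas still leaves about $\alpha^2n^{2k+1}/\xi^2$ interactions.

This paper makes three contributions.

1. For games of fixed rank with a fixed number of agents, α-rank is shown to be Lipschitz in the payoffs, with a constant polynomial in $\alpha$, the population size, and $\ln n$ (Theorem 1). No potential function or mixing assumption is needed.

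2. For incoherent low-rank games, an algorithm is given whose interaction count is both nearly linear in $n$ and polynomial in $\alpha$. The count never exceeds order $\alpha^2n^{2k}/\xi^2$, up to logarithms, and involves no condition number (Theorem 2).

3. The latter rate is shown to be optimal for large $\alpha$, already at rank 16 (Theorem 3).

## 2 System modeling and problem description

### 2.1 System modeling

There are $k\ge2$ agents with $n\ge2$ strategies each, and $S=[n]^k$. An *interaction* at $s\in S$ returns a fresh random vector in $[-1,1]^k$, drawn from a fixed law with mean $M(s)=(M^1(s),\dots,M^k(s))$. Its coordinates may be dependent. Payoffs bounded by $M_{\max}$ are covered by replacing $\alpha$ with $\alpha M_{\max}$.

A *mode-$j$ fiber* of a tensor is a vector obtained by fixing all indices except the $j$th. These fibers are the columns of the *mode-$j$ unfolding*.

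For $r,\mu\ge1$, we call $M$ an **$(r,\mu)$-game** if, for all $i,j$, the mode-$j$ fibers of $M^i$ lie in a subspace of dimension at most $r$ whose orthogonal projector has diagonal entries at most $\mu r/n$.

Sun et al. (2024) do not state this incoherence condition. However, the completion bounds they invoke depend on spikiness and condition number, which control $\mu$ (Xia et al., 2021, Proposition 1). Proposition 1 below shows that some such condition is necessary.

### 2.2 Problem description

Let $\alpha>0$, let the integer $p\ge2$ be the population size, and put $\beta=\alpha p$. The fixation probability of a payoff gain $x$ is

$$\rho(x)=\frac{1-e^{-\alpha x}}{1-e^{-p\alpha x}}=\Big(\sum_{l=0}^{p-1}e^{-\alpha lx}\Big)^{-1},\qquad \rho(0)=\frac1p .$$

At each step of the chain, a uniformly chosen agent proposes a uniformly chosen strategy and adopts it with probability $\rho$ of its gain. Thus, if $u$ and $v$ differ exactly in coordinate $j$,

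$$P(u,v)=\frac{\rho\big(M^j(v)-M^j(u)\big)}{kn}.$$

An agent *moves* when its strategy changes. The α-rank $\pi$ is the stationary distribution of $P$. The customary normalization $k(n-1)$ gives the same $\pi$.

We measure error by

$$D(\pi',\pi)=\max_{s\in S}\big|\ln\pi'(s)-\ln\pi(s)\big|\ \ge\ \max_{s\in S}|\pi'(s)-\pi(s)|.$$

Throughout, $0<\xi\le1/5$ and $0<\delta\le1/4$, and

$$\Theta=k\big(\beta+\ln(knp)\big),\qquad \ell=\ln\frac{kn^k}{\xi\delta}.$$

The constants $C,C_1,C_2$ are absolute. The notation $\tilde O$ hides factors depending on $k,r,\mu$ and powers of $\ell$. We count interactions only, and not the time needed to compute a stationary distribution.

## 3 Strategy evaluation with tensor completion

### 3.1 Active sampling of key fibers

To *observe* $s$ means to average $N_{\rm r}$ fresh interactions there, obtaining $Y(s)$. Put

$$d=\lceil8\mu r\ln(3k^2r/\delta)\rceil,\qquad \Gamma=21kr(2\mu rd)^{k/2}.$$

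Algorithm 1 combines cross sampling (Zhang, 2019) with barycentric spanners (Awerbuch and Kleinberg, 2008).

**Algorithm 1** Completion from key fibers

1. Draw $d$ independent uniform elements of $[n]$, and let $I$ be the set drawn. Observe all of $I^k$.
2. For each pair $i,j\in[k]$:
   - Let $A$ be a best Frobenius approximation of rank at most $r$ to the mode-$j$ unfolding of $Y^i|_{I^k}$.
   - Select at most $r$ columns $A_\omega$ that generate every column with coefficients in $[-2,2]$. Observe the full mode-$j$ fibers through them.
   - For each $a\in[n]$, choose $\hat c^{ij}_a\in\mathbb R^I$ to minimize $\max_{\omega\text{ selected}}|Y^i(a,\omega)-\langle c,A_\omega\rangle|$ subject to $\|c\|_1\le\sqrt{2\mu r}$.
3. Return $\hat M^i(s)=\langle Y^i|_{I^k},\ \hat c^{i1}_{s^1}\otimes\dots\otimes\hat c^{ik}_{s^k}\rangle$, clipped to $[-1,1]$.

The columns in step 2 exist by Cramer's rule, applied to a basis of columns of maximal volume. Lemma A3 shows that the algorithm amplifies entrywise errors by at most $\Gamma$.

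### 3.2 Stability analysis

The next theorem converts entrywise payoff errors into score errors. All proofs are in the appendix.

**Theorem 1 (Stability at a low-rank game)** Let $M$ and $M'$ have payoffs in $[-1,1]$ and α-ranks $\pi$ and $\pi'$. Suppose that, for each $j$, the mode-$j$ unfolding of $M^j$ has rank at most $r$. If $\|M'-M\|_\infty\le\varepsilon\le1/\beta$, then

$$D(\pi',\pi)\le\beta\Lambda\varepsilon,\qquad \Lambda=(C_1\Theta^5)^k\,\big[55p(1+2\beta)^r\big]^{k(k+1)/2}.\tag{1}$$

Incoherence is not assumed here, and $M'$ may have full rank. The constant $\Lambda$ depends on $n$ only through $\ln n$.

## 4 Residual correction for noisy payoffs

### 4.1 The corrected payoff tensor

When $\alpha$ is very large, a small systematic completion error can accumulate along long paths of the chain. We remove this bias with the difference estimator of survey sampling (Cassel et al., 1976).

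Partition $S$ into $m_0$ blocks of equal size $B$. Independently draw one uniform element $s_t$ from each block, observe it afresh, and set

$$\tilde M=\hat M+B\sum_{t=1}^{m_0}\big(Y(s_t)-\hat M(s_t)\big)\mathbf 1_{s_t}.\tag{2}$$

This tensor is not clipped. Let $\Lambda'=C_2k\ell^{3/2}n^{k-1/2}$.

**Algorithm 2** Evaluation with residual correction

1. Compute $\hat M$ by Algorithm 1.
2. If $\Lambda\le\Lambda'$, return the α-rank of $\hat M$.
3. Otherwise, form $\tilde M$ using the $n$ blocks $\{s:s^1=a\}$, and return its α-rank.

### 4.2 Complexity analysis

**Theorem 2 (Noisy payoff)** On any $(r,\mu)$-game, Algorithm 2 makes at most

$$m=d^k+(k^2r+1)n$$

observations. If

$$N_{\rm r}\ge\frac{2\Gamma^2\beta^2}{\xi^2}\,\min\{\Lambda,\Lambda'\}^2\,\ln\frac{12km}{\delta},\tag{3}$$

then its output $\hat\pi$ satisfies $D(\hat\pi,\pi)\le\xi$ with probability at least $1-\delta$. In particular,

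$$\tilde O\Big(n+\frac{\beta^2}{\xi^2}\min\{n\Lambda^2,\ n^{2k}\}\Big)$$

interactions suffice.

For $n\ge3$, the choice $\delta=2/n^2$ gives the accuracy and confidence of Sun et al. (2024, Theorem 2). The same analysis also improves Theorem 3.1 of Rowland et al. (2019).

**Corollary 1 (No rank assumption)** In any game with interactions in $[-1,1]^k$, observe every joint strategy with $N_{\rm r}\ge Ck^2\ell^4\beta^2n^k/\xi^2$. Then the α-rank $\hat\pi$ of the empirical tensor satisfies $D(\hat\pi,\pi)\le\xi$ with probability at least $1-\delta$.

## 5 Comparisons and lower bounds

### 5.1 Baselines

The classical perturbation bound reads $D(\pi',\pi)\le4\beta n^k\|M'-M\|_\infty$ in our notation. Table 1 includes what it gives when combined with fiber sampling.

**Table 1** Sufficient sample sizes for fixed $k,r,\mu,p$ and $\beta\ge1$

| Method | Joint strategies | Repetitions $N_{\rm r}$ |
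|---|---|---|
| Rowland et al. (2019) | $n^k$ | superexponential in $n^k$, exponential in $\alpha$ |
| Sun et al. (2024) | $\tilde O(n^{k/2})$ | superexponential in $n^k$, exponential in $\alpha$ |
| Fibers and the classical bound | $\tilde O(n)$ | $\tilde O(\beta^2n^{2k}/\xi^2)$ |
| Theorem 2 | $\tilde O(n)$ | $\tilde O(\min\{\mathrm{poly}(\beta),\ \beta^2n^{2k-1}\}/\xi^2)$ |

### 5.2 Lower bounds

The following bounds apply to all adaptive randomized algorithms that stop almost surely.

**Theorem 3 (Large ranking strength)** Let $8\mid n$ and $\beta\ge8kn^{2k+1}\ln(knp)$. Suppose an algorithm achieves $\max_s|\hat\pi(s)-\pi(s)|\le\xi$ with probability at least $1-\delta$ on every $(16,2)$-game. Then on some such game its expected number of interactions is at least

$$\frac{\beta^2(n/4)^{2k}}{10^4\,k\,\xi^2}\,\ln\frac1{2.4\delta}.$$

In this regime, for fixed $k$, $r\ge16$, and $\mu\ge2$, the minimax complexity is therefore $\beta^2n^{2k}/\xi^2$ up to powers of $\ell$. By Corollary 1, unrestricted games have the same rate. Low rank then reduces the number of joint strategies that must be visited, but not the worst-case number of interactions.

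**Proposition 1** Consider algorithms that succeed with probability at least $1-\delta$.

(a) Let $\beta\ge4\ln(3n^k)$. Additive accuracy $\xi$ on all $(1,4)$-games requires at least $3n/4-1$ joint strategies in the worst case. On all rank-one games, without incoherence, it requires at least $3n^k/4-1$.

(b) Let $\xi\le\beta/40$. Achieving $D(\hat\pi,\pi)\le\xi$ on all $(1,4)$-games requires, in the worst case, at least $\frac{n\beta^2}{134k\xi^2}\ln\frac1{2.4\delta}$ expected interactions.

By (b), the rate $\tilde O(n/\xi^2)$ that Theorem 2 gives for fixed $\alpha$ and $p$ is also optimal for relative accuracy, up to logarithms.

## 6 Conclusions

For incoherent games with fixed rank, number of agents, and population size, α-rank can be estimated at a cost nearly linear in $n$ and polynomial in $\alpha$. For sufficiently large $\alpha$ and rank at least 16, the optimal cost is $\alpha^2n^{2k}/\xi^2$ up to logarithms, and it is attained on nearly linearly many joint strategies. The exponent in (1) is not claimed to be sharp, and the exact rate for intermediate $\alpha$ remains open. The results are theoretical, and the constants have not been optimized.

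## Appendix: Proofs

We first give seven lemmas. Constants hidden by $O(\cdot)$ in this appendix are absolute.

A *tree rooted at $x$* is a spanning tree of $S$ whose edges are moves directed toward $x$. Its weight is $w(T)=\prod_{e\in T}\rho(\mathrm{gain}(e))$, where the gain is that of the moving agent. Let $w_x$ be the total weight of the trees rooted at $x$.

**Lemma A1 (Known results)**

(a) (Tree theorem; Freidlin and Wentzell, 1984) $\pi(x)=w_x/\sum_sw_s$.

(b) (Hoeffding, 1963) If $|X|\le a$, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2a^2/2}$. An average of $N$ independent variables in $[-1,1]$ deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-N\varepsilon^2/2}$.

(c) (Tropp, 2012) Consider independent positive semidefinite matrices of order at most $r$ and norm at most $a$, whose sum has mean $\lambda\,\mathrm{Id}$. The least eigenvalue of the sum is below $\lambda/2$ with probability at most $re^{-\lambda/(8a)}$.

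(d) (Kaufmann et al., 2016) Suppose an event determined by an algorithm's output has probability at least $1-\delta$ under interaction laws $(\nu_s)$ and at most $\delta$ under mutually absolutely continuous laws $(\nu'_s)$. If $N_s$ counts the interactions at $s$, then $\sum_s\mathbb E_\nu[N_s]\,\mathrm{KL}(\nu_s,\nu_s')\ge\ln\frac1{2.4\delta}$.

**Lemma A2 (Fixation probability)** Put $\psi=\ln\rho$, $\kappa=\psi'/\beta$, and $x_-=\max\{-x,0\}$. Then:

(a) $0<\kappa\le\min\{1,1/(p\rho)\}$ and $|\kappa'|\le\beta\kappa$.

(b) $e^{-\alpha(p-1)x_-}/p\le\rho(x)\le e^{-\alpha(p-1)x_-}$.

(c) $\psi'\le\alpha(p-1)$ everywhere, $\psi'(x)\ge\alpha(p-1)/2$ for $x\le0$, and $\psi'(x)\le1/x$ for $x>0$.

**Proof** Put $y=e^{-\alpha x}$, and give $l\in\{0,\dots,p-1\}$ probability proportional to $y^l$. Then $\psi'=\alpha\mathbb El$ and $|\psi''|=\alpha^2\mathrm{Var}\,l\le\beta\psi'$. Comparing coefficients gives $\sum ly^l\le(\sum y^l)^2$, so $\psi'\le\alpha/\rho$. This proves (a). For (b), compare $\sum y^l$ with its largest term. For (c), the weights are nondecreasing in $l$ when $x\le0$. When $x>0$, $\mathbb El$ is at most the untruncated geometric mean $1/(e^{\alpha x}-1)$. ∎

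**Lemma A3 (Completion)** In an $(r,\mu)$-game, the set $I$ has the following property with probability at least $1-\delta/3$. If all observed payoffs in Algorithm 1 have error at most $\varepsilon_0$, then $\|\hat M-M\|_\infty\le\Gamma\varepsilon_0$.

**Proof** Put $b=\sqrt{2\mu r}$. Fix $i,j$, and let $U$ be an orthonormal basis matrix of the corresponding subspace, with rows $U_a$. Let $U_*$ consist of the $d$ sampled rows, with repetitions. By Lemma A1(c), $U_*^\top U_*\succeq\frac d{2n}\mathrm{Id}$ for all $k^2$ pairs, except with probability $\delta/3$.

On this event, $U_*(U_*^\top U_*)^{-1}U_a^\top$ has squared Euclidean norm at most $2\mu r/d$, and hence $\ell_1$ norm at most $b$. Merging repeated indices gives $c_a\in\mathbb R^I$ with $\|c_a\|_1\le b$, such that $f(a)=\langle c_a,f|_I\rangle$ for every mode-$j$ fiber $f$ of $M^i$. Applying this in each mode,

$$M^i(s)=\langle M^i|_{I^k},\ c^{i1}_{s^1}\otimes\dots\otimes c^{ik}_{s^k}\rangle .$$

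Let $A^0$ be the mode-$j$ unfolding of $M^i|_{I^k}$. It has rank at most $r$, so $\|A-A^0\|_{\rm F}\le\varepsilon_1:=2d^{k/2}\varepsilon_0$. The vector $c_a$ is feasible in step 2, with objective at most $\varepsilon_0+b\varepsilon_1\le2b\varepsilon_1$. Thus $|\langle\hat c_a-c_a,A_\omega\rangle|$ is at most $4b\varepsilon_1$ on selected columns and $8rb\varepsilon_1$ on all columns. Consequently $|\langle\hat c_a-c_a,A^0_\omega\rangle|\le10rb\varepsilon_1$ for all $\omega$.

In the formula for $\hat M^i$, replace $Y^i$ by $M^i$, and then replace $\hat c$ by $c$ one mode at a time. The total change is at most $b^k\varepsilon_0+10krb^k\varepsilon_1\le\Gamma\varepsilon_0$. Clipping cannot increase the error. ∎

The next two lemmas concern a *$K$-clustered* game. This means that payoffs lie in $[-1,1]$, and each agent's strategies are partitioned into at most $K$ clusters so that a move within a cluster changes that agent's payoff by at most $4/\beta$. By Lemma A2(b), such a proposal is accepted with probability at least $1/p_0$, where $p_0=55p$. Every proposal is accepted with probability at least $\rho_0=e^{-2\beta}/p$.

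Fix a nonempty set $J$ of agents. A *$J$-slice* is obtained by fixing the coordinates outside $J$. Give its points the masses

$$\nu(s)=\prod_{j\in J}|\text{cluster of }s^j|^{-1},$$

whose sum is at most $K^{|J|}$. A *round* ends as soon as every agent of $J$ has moved during it, and the next round then begins.

**Lemma A4 (Escape from small sets)** In a $K$-clustered game there are integers $R=O(\Theta)$ and $Q=O(\Theta^2)(p_0K)^{|J|}$ with the following property. If a subset $E$ of a $J$-slice has $\nu(E)\le K^{|J|}/Q$, then from any start in $E$, the chain completes $R$ rounds without leaving $E$ with probability at most $1/2$.

**Proof** The event depends only on the sequence of moves, so we may use continuous time. Give each agent an independent rate-one Poisson process of marks $(a,U)$, uniform on $[n]\times[0,1]$. The proposal $a$ is accepted if $U\le\rho(\text{gain})$. Call a mark *sure* if $U\le1/p_0$.

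Suppose agent $j$ has moved by time $t$ and then holds a strategy $a$ in cluster $c$. It has held $a$ since its last mark proposing $a$. No sure mark proposing an element of $c$ can have followed that mark, since it would have been accepted. The existence of a mark in $(0,t]$ proposing $a$ and followed by no such sure mark up to time $t$ depends only on the process of agent $j$. Its probability is at most

$$\int_0^t\frac1n\,e^{-|c|v/(np_0)}\,dv\le\frac{\min\{t,p_0\}}{|c|}.$$

By independence of the processes, from any start in the slice,

$$\mathbb P(X_t\in E,\text{ all agents of }J\text{ have moved by time }t)\le\min\{t,p_0\}^{|J|}\nu(E).\tag{A1}$$

Let $\theta_1,\theta_2,\dots$ be the durations of the rounds. Each agent always moves at rate at least $\rho_0/2$, so $\mathbb E\theta_1\le2k/\rho_0$. Put $t_*=16k/\rho_0$ and $R=1+\lceil\log_2(8kt_*)\rceil$. Then $\mathbb P(\theta_1>t_*)\le1/8$. A round needs at least one mark, so also $\mathbb P(\theta_R<1/(8k))\le1/8$.

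Outside these two events, there is a first $i<R$ with $\theta_{i+1}\ge\theta_i/2$, and it satisfies $\theta_i\le t_*$. The interval $[\theta_i,3\theta_i/2]$ contains a point $t$ of the grid

$$\mathcal T=\{(3/2)^z:z\in\mathbb Z\}\cap(0,3t_*/2].$$

At time $t$ after the start of round $i$, all agents of $J$ have moved, and the end of round $i+1$ has not been passed. Apply (A1) at the start of round $i$, and sum over $i$ and $t$. The probability in the lemma is at most

$$\frac14+R\,\nu(E)\sum_{t\in\mathcal T}\min\{t,p_0\}^{|J|}\le\frac14+O(\Theta^2)\,p_0^{|J|}\nu(E).$$

Here the terms with $t\le1$ sum to at most 3, and there are $O(\Theta)$ other terms. A suitable $Q$ makes the bound at most $1/2$. ∎

Return to discrete time. Fix $g:S\to\mathbb R$ with $\max g-\min g\le e^{3\Theta}$, and write $g_t=g(X_t)$. For bounded stopping times $\sigma\le\tau$, define

$$V(\sigma,\tau)=\mathbb E\sum_{t=\sigma}^{\tau-1}|g_{t+1}-g_t|,\qquad F(\sigma,\tau)=\mathbb E\sum_{t=\sigma}^{\tau-1}\big(1+|Pg-g|(X_t)\big),$$

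$$W(\sigma,\tau)=\mathbb E|g_\tau-g_\sigma|+F(\sigma,\tau).$$

**Lemma A5 (Variation and displacement)** In a $K$-clustered game, let $J\subseteq[k]$, and suppose that the coordinates of $X_t$ outside $J$ are constant for $\sigma\le t<\tau$. Then

$$V(\sigma,\tau)\le L_{|J|}W(\sigma,\tau),\qquad L_h=(C\Theta^5)^h(p_0K)^{h(h+1)/2}.$$

**Proof** Optional stopping gives

$$|\mathbb E\,\zeta(g_\tau-g_\sigma)|\le F(\sigma,\tau)\tag{A2}$$

whenever $|\zeta|\le1$ and $\zeta$ is determined at time $\sigma$. Let $\sigma\le\sigma'\le\tau'\le\tau$ be stopping times. Applying (A2) on $[\sigma',\tau]$ with $\zeta=\mathrm{sgn}(g_{\sigma'}-g_\sigma)$ shows that $\mathbb E|g_{\sigma'}-g_\sigma|\le W(\sigma,\tau)$. The same holds for $\tau'$, so

$$W(\sigma',\tau')\le3W(\sigma,\tau).\tag{A3}$$

We use induction on $|J|$. If $J=\emptyset$, only the last step can change $g$, so $L_0=1$ works. Let $J\ne\emptyset$, and take $Q,R$ from Lemma A4.

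*Step 1: blocks.* At time $\sigma$, choose at most $Q$ real *levels*: the value $g_\sigma$ and the $Q-1$ quantiles of $g$ under $\nu$ on the current $J$-slice. They split $\mathbb R$ into *cells*, namely the individual levels and the complementary open intervals. The preimage of an open cell in the slice has mass at most $K^{|J|}/Q$.

Set $\tau_0=\sigma$. Let $\tau_{i+1}$ be the first time after $\tau_i$ at which $g_t$ leaves the cell of $y_i:=g_{\tau_i}$, truncated at $\tau$. We claim that

$$\sum_iW(\tau_i,\tau_{i+1})\le(3Q+2)W(\sigma,\tau).\tag{A4}$$

We use the discrete form of Tanaka's formula. With $\mathrm{sgn}\,0=0$, put

$$b_i(\lambda)=|y_{i+1}-\lambda|-|y_i-\lambda|-\mathrm{sgn}(y_i-\lambda)(y_{i+1}-y_i)\ge0,$$

and let $b_i$ be its sum over the levels $\lambda$, with $b_{-1}=0$. Telescoping and (A2) give $\mathbb E\sum_ib_i\le QW(\sigma,\tau)$.

Let $\lambda_i$ be a level nearest to $y_i$. If $\tau_i<\tau$, then $|y_i-\lambda_i|\le b_{i-1}$. Indeed, $y_0$ is a level. For $i\ge1$, the passage from $y_{i-1}$ to $y_i$ leaves, reaches, or crosses some level $\lambda$, and then $b_{i-1}(\lambda)\ge|y_i-\lambda|$. The triangle inequality through $\lambda_i$ now gives

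$$|y_{i+1}-y_i|\le2b_{i-1}+b_i+\mathrm{sgn}(y_i-\lambda_i)(y_{i+1}-y_i).$$

This also holds trivially when $\tau_i=\tau$. Summing, applying (A2), and adding $F(\sigma,\tau)$ proves (A4).

*Step 2: one block.* Divide $[\tau_i,\tau_{i+1}]$ into rounds, truncated at $\tau_{i+1}$. For a round starting at $\sigma'$, let $\sigma'_j$ be the next time at which coordinate $j$ changes, truncated likewise. The round ends at $\max_{j\in J}\sigma_j'$, so its expected variation is at most $\sum_{j\in J}V(\sigma',\sigma'_j)$. The induction hypothesis for $J\setminus\{j\}$ and (A3) bound this by $3kL_{|J|-1}W(\tau_i,\tau_{i+1})$.

Use this bound for the first $zR$ rounds, where $z$ is an integer chosen below. On the event that the block's cell is a single level, the remaining variation is at most $|y_{i+1}-y_i|$.

If the cell is open and $\tau_i<\tau$, the chain stays in its preimage in the slice before time $\tau_{i+1}$. By Lemma A4, round $l+1$ is then nonempty with conditional probability at most $2^{-\lfloor l/R\rfloor}$. From any state, a round takes at most $2k^2/\rho_0$ steps in expectation. The later rounds therefore contribute at most

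$$e^{3\Theta}\cdot\frac{2k^2}{\rho_0}\cdot2R\,2^{-z}\,\mathbb P(\tau_i<\tau)\le\mathbb P(\tau_i<\tau)\le F(\tau_i,\tau_{i+1})$$

for a suitable $z=O(\Theta)$. Altogether,

$$V(\tau_i,\tau_{i+1})\le(3kzRL_{|J|-1}+1)\,W(\tau_i,\tau_{i+1}).$$

Sum over $i$ and apply (A4). Since $k\le\Theta$, the resulting constant is at most $C\Theta^5(p_0K)^{|J|}L_{|J|-1}=L_{|J|}$. ∎

The last two lemmas need no rank assumption. The *load* of a tree at $(v,j)$ is the sum of $\kappa(\mathrm{gain}(e))$ over its edges that touch $v$ and are moves of agent $j$. Put $h=\lceil\log_2n\rceil$.

**Lemma A6 (Tree loads)** In any game with real payoffs, draw a tree rooted at $x$ with probability $w(T)/w_x$. For each $(v,j)$, its load exceeds $H$ with probability at most $e^{6h+1-H}$.

**Proof** List the profiles that agree with $v$ outside coordinate $j$ as $u_1,\dots,u_n$, in nonincreasing order of $M^j$. Put $\Delta_i=M^j(v)-M^j(u_i)$ and

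$$N=\sum_{u_i\ne v,x}\kappa(\Delta_i)\mathbf 1[u_i\to v\text{ is in }T].$$

The load is at most $N+1$.

For $2^t<i\le2^{t+1}$, where $0\le t<h$, call $u_i$ *heavy* if more than half of $u_1,\dots,u_{2^t}$ are its descendants. Also call $u_1$ heavy. Distinct children of $v$ have disjoint sets of descendants, so at most $h+1$ of them are heavy.

Condition on all edges except the one leaving $u_i$. This determines the descendants of $u_i$. Its parent is chosen among its neighbors that are not descendants, with probabilities proportional to $\rho(\text{gain})$. If $u_i$ is not heavy, at least $2^{t-1}$ candidates have nonnegative gain, and hence weight at least $1/p$. By Lemma A2(a),

$$\kappa(\Delta_i)\,\mathbb P(u_i\to v\mid\text{other edges})\le\kappa(\Delta_i)\,p\rho(\Delta_i)\,2^{1-t}\le2^{1-t}.$$

These bounds sum over $i$ to at most $2h$.

Let $\Phi(\lambda)=\mathbb Ee^{\lambda N}$ for $\lambda\ge0$. In $\Phi'=\mathbb ENe^{\lambda N}$, separate the heavy children from the others. One edge contributes at most 1 to $N$, so

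$$\Phi'(\lambda)\le(h+1+2he^\lambda)\Phi(\lambda).$$

Thus $\ln\Phi(1)\le h+1+2h(e-1)\le6h$, and Markov's inequality finishes the proof. ∎

**Lemma A7 (Correction)** Fix $\hat M$ with $\|\hat M-M\|_\infty\le\varepsilon$, and suppose that

$$\varepsilon\le\frac{\xi\sqrt{m_0}}{C_2k\beta|S|\ell^{3/2}},\qquad N_{\rm r}\ge\frac2{\varepsilon^2}\ln\frac{12km_0}\delta .$$

Then the α-rank $\tilde\pi$ of (2) satisfies $D(\tilde\pi,\pi)\le\xi$ with probability at least $1-\delta/3$.

**Proof** Put $H=6h+1+\ln(8k|S|/\xi)=O(\ell)$ and $\sigma=kH\beta B\sqrt{m_0}\,\varepsilon$. Since $B=|S|/m_0$, a sufficiently large $C_2$ ensures that

$$\sigma\le\frac{\xi}{48\sqrt{\ln(12|S|/\delta)}}.\tag{A5}$$

Let $Z=\tilde M-M$, and let $\mathcal E$ be the event that all newly observed payoffs have error at most $\varepsilon$. Then $\mathbb P(\mathcal E)\ge1-\delta/6$. On $\mathcal E$, $|Z^j(s)|$ is at most $3B\varepsilon$ at sampled profiles and $\varepsilon$ elsewhere. Hence every gain changes by at most $6B\varepsilon\le1/\beta$, and every value $\kappa(\text{gain})$ changes by a factor of at most $e$.

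Fix a root $x$. Let $\mathcal G$ be the deterministic set of trees rooted at $x$ whose loads, computed from $M$, are all at most $3H$. Apply Lemma A6 and a union bound to both $M$ and $\tilde M$. On $\mathcal E$, the set $\mathcal G$ carries at least a fraction $1-\xi/8$ of both $w_x$ and $\tilde w_x$.

For $T\in\mathcal G$, expand to first order:

$$\ln\frac{\tilde w(T)}{w(T)}=A_T+R_T,\qquad A_T=\sum_{s,j}a_{s,j}(T)Z^j(s),\qquad |a_{s,j}(T)|\le3\beta H.$$

For $\beta|\Delta|\le1$, Lemma A2(a) gives

$$|\psi(y+\Delta)-\psi(y)-\psi'(y)\Delta|\le\kappa(y)\big(e^{\beta|\Delta|}-1-\beta|\Delta|\big)\le\beta^2\kappa(y)\Delta^2.$$

Therefore, on $\mathcal E$,

$$|R_T|\le6\beta^2H\sum_{s,j}Z^j(s)^2\le60kH\beta^2m_0B^2\varepsilon^2\le60\sigma^2\le\xi/8.$$

We bound $A_T$ without conditioning on $\mathcal E$. The blocks contribute independently, and the contribution of block $t$ has two parts.

- The first is the centered version of $B\sum_ja_{s_t,j}(M^j-\hat M^j)(s_t)$, a variable bounded by $3k\beta HB\varepsilon$.
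- The second is $B\sum_ja_{s_t,j}(Y^j-M^j)(s_t)$. Given $s_t$, it is a centered average of $N_{\rm r}\ge\varepsilon^{-2}$ independent variables bounded by $3k\beta HB$.

Lemma A1(b) gives $\mathbb Ee^{\lambda A_T}\le e^{9\lambda^2\sigma^2}$ for all real $\lambda$. Now put

$$U_x=\ln\frac{\sum_{T\in\mathcal G}w(T)e^{A_T}}{\sum_{T\in\mathcal G}w(T)}.$$

For $|\lambda|\ge1$ the map $y\mapsto y^\lambda$ is convex on $(0,\infty)$, so Jensen's inequality gives $\mathbb Ee^{\lambda U_x}\le e^{9\lambda^2\sigma^2}$. Take $\lambda=\pm\xi/(144\sigma^2)$, which is admissible by (A5). Then

$$\mathbb P(|U_x|>\xi/8)\le2e^{-\xi^2/(2304\sigma^2)}\le\frac{\delta}{6|S|}.$$

With probability at least $1-\delta/3$, the event $\mathcal E$ holds and $|U_x|\le\xi/8$ for every $x$. In that case

$$|\ln(\tilde w_x/w_x)|\le\xi/8+\xi/8-\ln(1-\xi/8)\le\xi/2$$

for every $x$. Lemma A1(a) completes the proof. ∎

We can now prove the main results.

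**Proof of Theorem 1** The rows of the mode-$j$ unfolding of $M^j$ lie in the sup-norm unit ball of a space of dimension at most $r$. By volume comparison, they can be covered by $K\le(1+2\beta)^r$ balls of radius $1/\beta$. Assign each strategy to one ball containing its row. With these clusters, every game $M+\vartheta(M'-M)$, $0\le\vartheta\le1$, is $K$-clustered.

Fix $\vartheta$, and write $P,\pi$ for that game. Fix $x\in S$, and let $-g(u)$ be the expected time to hit $x$ from $u$. The first-step equations and the mean return time formula give

$$g-Pg=\mathbf 1_x/\pi(x)-1,\qquad\text{so}\qquad\mathbb E_\pi|Pg-g|\le2.$$

From any state, the chain reaches $x$ within $k$ steps with probability at least $(\rho_0/(kn))^k$. Hence $\max g-\min g\le k(kn/\rho_0)^k\le e^{3\Theta}$.

Apply Lemma A5 to the stationary chain with $J=[k]$, $\sigma=0$, and $\tau=t$. Dividing by $t$ and letting $t\to\infty$ gives

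$$\sum_{u,v}\pi(u)P(u,v)|g(v)-g(u)|\le3L_k.$$

Let a dot denote differentiation in $\vartheta$. Differentiating $\pi P=\pi$ and applying the result to $g$ gives the usual sensitivity formula (Schweitzer, 1968):

$$\frac{\dot\pi(x)}{\pi(x)}=\sum_{u\ne v}\pi(u)\dot P(u,v)\big(g(v)-g(u)\big).$$

By Lemma A2, $|\dot P(u,v)|\le2\beta\varepsilon P(u,v)$ for $u\ne v$. Thus $|\dot\pi(x)/\pi(x)|\le6\beta\varepsilon L_k$. Integrating over $\vartheta$ proves (1), with a constant $C_1\ge1$. ∎

**Proof of Theorem 2** The set $I^k$, the fibers, and the correction use at most $d^k$, $k^2rn$, and $n$ observations, respectively.

Put $\varepsilon=\xi/(\beta\min\{\Lambda,\Lambda'\})$. Each observation uses fresh interactions. By (3) and Lemma A1(b), all observed payoffs in Algorithm 1 have error at most $\varepsilon/\Gamma$, except with probability $\delta/6$. Lemma A3 then gives $\|\hat M-M\|_\infty\le\varepsilon$ with probability at least $1-\delta/2$.

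If $\Lambda\le\Lambda'$, then $\varepsilon\le1/\beta$, and Theorem 1 gives the result. Otherwise, condition on $\hat M$ and apply Lemma A7 with $m_0=n$. ∎

**Proof of Corollary 1** Apply Lemma A7 with $m_0=|S|$ and $\hat M=M$. Since $B=1$, the tensor (2) is the empirical tensor. ∎

**Proof of Theorem 3** We build a game in which the only cheap route to a particular equilibrium runs a counter through $(n/4)^k$ positions. The counter is a reflected Gray code, and the analysis uses minimum-cost trees, as in Young (1993). A related nested mechanism produces large sensitivity in kinetic networks (Owen and Horowitz, 2023).

*Step 1: the games.* Put $q=n/4$, $L=q^k$, and $\gamma=q^{1-k}/4$. Let the parameter $c$ range over $[\gamma/(2L),2\gamma/L]$. A strategy of agent $j$ is a triple $(z_j,b_j,f_j)\in\{0,\dots,q-1\}\times\{0,1\}^2$.

Set $e_j=z_j$ if $z_1+\dots+z_{j-1}$ is even, and $e_j=q-1-z_j$ otherwise. The *position* of a profile is $\sum_je_jq^{k-j}$. Define

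$$t_j=\frac{\sum_{i>j}e_iq^{k-i}}{q^{k-j}-1}\quad(j<k),\qquad t_k=(b_1+z_1+\dots+z_k)\bmod2,$$

$$\varphi=\frac{1+\sum_j(z_j+b_j+f_j)}{1+k(q+1)}.$$

Let $y$ be the unique profile with $\varphi=1$. The payoffs are $M^j=G^j/n\in[-1/2,1/2]$, where $G^j$ depends on the *regime* $f_1f_2$:

| Regime | $G^j$ |
|---|---|
| 00 | $-e_j-(1-c)t_j$ |
| 10 | $-q$ for $j=1$, and $0$ otherwise |
| 11 | $\gamma\varphi$ |
| 01 | $-2q$ |

Fix the other agents, together with $b_j$, $f_j$, and the parity of $z_j$. Every payoff is then affine in $z_j$. So all mode-$j$ fibers lie in an orthogonal sum of eight spaces, each consisting of the affine functions on $n/8$ equally spaced points. The projector onto the affine functions on $N$ equally spaced points has diagonal entries at most $\frac1N+\frac{3(N-1)}{N(N+1)}\le\frac4N$. Hence $M$ is a $(16,2)$-game.

*Step 2: the moves.* Gains and losses are measured in units of $G$. Call a move *expensive* if it loses at least $4\gamma=q^{1-k}$.

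Within regime 00, a move of agent $j$ leaves $e_1,\dots,e_{j-1}$ unchanged. It replaces $t_j$ by $1-t_j$ if $e_j$ changes by an odd number, and it preserves $t_j$ otherwise. There are four cases.

- If $e_j$ is unchanged, the gain is zero and the position is unchanged.
- If $e_j$ rises by one, the loss is $c+2(1-c)(1-t_j)$. When $t_j=1$, the loss is $c$ and the position rises by exactly one; call this move a *tick*. When $t_j<1$, the move is expensive.
- If $e_j$ rises by more than one, the move is expensive.
- If $e_j$ falls, the gain is at least $c$ and the position falls.

A move from 00 to 10 loses $c$ at position $L-1$, and we also call it a tick. At other positions it is expensive. Every move into regime 01 from another regime is expensive.

It follows that a move that is neither a tick nor expensive has a gain that is independent of $c$ or at least $c$. Every gain has derivative in $c$ of absolute value at most 1.

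*Step 3: tree costs.* The *cost* of a tree is the sum of the losses of its losing edges. Fix a profile $x$ in regime 00 at position 0. Every profile outside regime 11 has a loss-free path to $x$, and every profile in regime 11 has one to $y$.

There is a path from $x$ to $y$ whose only losses are $L$ ticks. To advance the counter, raise the last digit $e_j$ that is below $q-1$, after a free flip of $b_1$ if this is needed to make $t_k=1$. From position $L-1$, pass through regimes 10 and 11 to $y$. Hence some tree $T_y$ rooted at $y$ has cost $Lc$. Agent 2 can move from $y$ to regime 10 with loss $\gamma$, so some tree $T_x$ rooted at $x$ has cost $\gamma$.

Now consider any tree without expensive edges.

(i) If its root is in regime 11, the path from $x$ contains at least $L$ ticks. If that root is not $y$, the edge leaving $y$ adds a loss of at least $\gamma/(kn)$.

(ii) If its root is outside regime 11, the path from $y$ loses at least $\gamma$ by the time it enters regime 10. Its cost is therefore at least $\gamma+c\cdot\#\{\text{ticks}\}$.

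Put $\beta_0=\alpha(p-1)/n$ and $\eta=|S|\ln(knp)$. The hypothesis on $\beta$ gives $\beta_0\gamma/(kn)\ge4\eta$. There are at most $(kn)^{|S|}$ rooted trees, and Lemma A2(b) gives $p^{-|S|}\le w(T)e^{\beta_0\mathrm{cost}(T)}\le1$. Thus, with $\zeta=e^{-3\eta}$, every tree $T_0$ satisfies

$$\sum\big\{w(T):\mathrm{cost}(T)\ge\mathrm{cost}(T_0)+\gamma/(kn)\big\}\le\zeta\,w(T_0).\tag{A6}$$

*Step 4: sensitivity.* Let

$$u(c)=\ln\frac{\pi(y)}{1-\pi(y)}=\ln w_y-\ln\sum_{s\ne y}w_s.$$

By (i), (ii), and (A6), $u>1$ when $Lc=\gamma/2$, and $u<-1$ when $Lc=2\gamma$.

Suppose $|u(c)|\le1$. The derivative $u'(c)$ is the weighted mean of $\partial_c\ln w(T)$ over trees rooted at $y$, minus its weighted mean over all other trees.

In the first family, all but a fraction $\zeta$ of the weight lies on trees with no expensive edge and at least $L$ ticks. This follows from (i) and (A6) with $T_0=T_y$.

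In the second family, all but a fraction $4\zeta$ lies on trees with no expensive edge and at most $L/8$ ticks. To see this, compare with $T_x$ the trees having an expensive edge, and the trees of type (ii) having more than $L/8$ ticks. Their excess cost is at least $\gamma/16\ge\gamma/(kn)$. The trees of type (i) in this family have total weight at most $\zeta w_y\le e\zeta\sum_{s\ne y}w_s$.

By Lemma A2(c), every edge contributes at most $\beta_0$ in absolute value to $\partial_c\ln w(T)$. A tick contributes between $-\beta_0$ and $-\beta_0/2$. Any other edge that is not expensive contributes at most $1/c$ in absolute value. Hence

$$u'(c)\le-\frac{(1-\zeta)\beta_0L}2+\frac{\beta_0L}8+\frac{2|S|}c+5\zeta\beta_0|S|\le-\frac{\beta_0L}4 .$$

The last step uses $c\ge\gamma/(2L)$, $\beta_0\gamma\ge64|S|$, $|S|=4^kL$, and $\zeta(\frac12+5\cdot4^k)\le\frac1{16}$.

*Step 5: testing.* Let $c_1$ be the last point where $u=5\xi$, and let $c_2$ be the next point where $u=-5\xi$. Step 4 gives $c_2-c_1\le40\xi/(\beta_0L)$. The two games therefore have payoffs within $80\xi/(\beta L)$ of each other, while their values of $\pi(y)$ differ by $\tanh(5\xi/2)>2\xi$.

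Let each interaction return independent signs with the prescribed means. For means $a,a'\in[-1/2,1/2]$, the divergence between two signs is at most $(a-a')^2/(1-a'^2)\le\frac43(a-a')^2$. One interaction thus has divergence at most $10^4k\xi^2/(\beta L)^2$. The algorithm distinguishes the two games with error probability at most $\delta$, so Lemma A1(d) gives the claimed bound. ∎

**Proof of Proposition 1** If all agents have the same payoff $f$, then $\pi\propto e^{\alpha(p-1)f}$ by detailed balance, because $\rho(x)/\rho(-x)=e^{\alpha(p-1)x}$.

(a) Take noiseless interactions and $f(s)=\prod_j(1+\mathbf 1[s^j=s_*^j])/2$, where $s_*=(a,1,\dots,1)$ and $a$ is uniform on $[n]$. This is a $(1,4)$-game with $\pi(s_*)\ge3/4$, so a successful output identifies $a$. Until a profile with $s^1=a$ is sampled, the answers do not depend on $a$. With $m$ joint strategies, the success probability is therefore at most $(m+1)/n$. For the second claim, apply the same argument to $f=\mathbf 1_{s_*}$ with $s_*$ uniform on $S$.

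(b) Compare $f\equiv1/4$ with $f_a=1/4+(10\xi/\beta)\mathbf 1[s^1=a]$, using independent signs as above. Both are $(1,4)$-games, and their α-ranks are at distance $D\ge5\xi/2$. Only interactions with $s^1=a$ distinguish them, and each has divergence at most $134k\xi^2/\beta^2$. Apply Lemma A1(d) under $f\equiv1/4$ for each $a$, and sum over $a\in[n]$. ∎
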